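# Grokking Without the Max-Margin Assumption: Weight Decay Turns Fitting into Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

When does a Transformer that fits a small part of an addition table know the rest? Hidajat, Stoll and An proposed that it needs well-routed attention and a moderate MLP norm, but their sufficiency proof assumes that the MLP finds a generalizing solution. We remove that assumption for sparse addition modulo $p$, with vanishing test error as the criterion. In an explicit range of weight decay, every small-step gradient descent trajectory reaches a regime where small training loss forces small test error. This holds from $p^{1+\varepsilon}$ samples, at every width, from every initialization, and however the attention moves. At minimizers of the regularized loss, we characterize exactly which positional attention patterns generalize. With $k$ informative tokens, the sharp attention mass that guarantees generalization is $1/(k+1)$. The mechanism is that weight decay brings every token and class vector down to a common scale. A bound on the total norm cannot replace this effect.

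## 1 Introduction

Grokking (Power et al., 2022) separates two events that usually occur together: fitting the data and learning the rule. A theory of it should say when the first begins to imply the second.

The Conditional Decoupling Theorem of Hidajat, Stoll and An (2026), henceforth HSA, identifies generalization with a structural condition $\mathcal B_\gamma$ on attention together with a norm condition $\mathcal N$. Its sufficiency direction rests on their Decoupled Max-Margin Assumption: attention stabilizes, and the MLP then fits the data, maximizes its margin, and generalizes. Its necessity direction is established for pairs of inputs. Neither direction involves the sample size.

We prove a quantitative theorem in which attention need not stabilize, the margin need not be maximized, and generalization is a conclusion. Our contributions are:

1. **Decoupling along trajectories** (§4.2). After an explicit delay, the test error is at most $16$ times the training loss plus $\tilde O(p/n)$, when weight decay is at its natural scale. Small test error in turn forces both structural and norm conditions.
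2. **An exact criterion** (§4.2–4.3). At minimizers we prove a biconditional and find the sharp threshold for $\mathcal B_\gamma$, for any fixed number of heads.
3. **The reach of the norm alone** (§4.3). With $D\ge3$ trained matrices, max-margin solutions generalize from $\tilde O(p^{D/(D-1)})$ samples. With $D=2$, a nearly optimal objective is compatible with test error near one, even at $p^{2-\varepsilon}$ samples.
4. **Norm equalization** (§5). We identify the property of gradient descent that overcomes this obstruction.

## 2 Related Works

**Sample Complexity of Modular Addition.** Mohamadi et al. (2024) prove that $\tilde O(p^{5/3})$ samples suffice for quadratic networks with large $\ell_\infty$-normalized margin. Huang and Li (2025) obtain $\tilde O(mp)$ samples at width $m$, and width-independent error bounds of order $\tilde O(p/\sqrt n)$. They also show that learners equivariant under label permutations need $\Omega(p)$ samples. Tian (2025) shows that $O(p\log p)$ samples preserve the local maxima of a single-neuron energy.

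The closest result is by Gu et al. (2026). They prove that all minimum-norm interpolators of a ReLU network with three trained matrices generalize from a fixed fraction of the $p^2$ pairs. Theorem 4.6 lowers this to $\tilde O(p^{3/2})$ independent samples. At positive weight decay, Theorems 4.3 and 4.4 reach $p^{1+\varepsilon}$ without an upper bound on width. We know of no earlier near-linear guarantee for wide ReLU networks under ordinary weight decay.

**Delay Theories.** Lyu et al. (2024) derive a transition at time of order $\lambda^{-1}\log(\text{initial scale})$ in homogeneous networks. Xu et al. (2026) prove grokking in ridge regression. Kumar and Sankaranarayanan (2026) prove delayed recovery on modular addition from constructed initializations and a constant fraction of the table. Our delay bound is uniform over initializations, but it leaves the training loss as a term to be observed.

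**Circuits and Compression.** Our generalizing circuit adapts the Fourier constructions with $O(\log p)$ frequencies of McCracken et al. (2025) and Gu et al. (2026). Our generalization bound combines the margin argument of Schapire et al. (1998) with random sparsification in the spirit of Daniely and Granot (2019) and Daliri et al. (2024). Equalization is analogous to implicit incoherence in matrix completion (Ma et al., 2020), which is proved there from a spectral initialization.

## 3 Preliminaries

### 3.1 Sparse Modular Addition

Fix integers $T\ge k\ge2$, $H\ge1$, $D\ge2$, a number $\varepsilon\in(0,1)$, and a set $\mathcal I^*\subseteq\{1,\dots,T\}$ of $k$ informative positions. Let $p$ be a sufficiently large prime. The input $s$ is uniform on $\mathbb Z_p^T$, and its label is $y=\sum_{j\in\mathcal I^*}s_j$.

We draw $n$ independent examples, where $p^{1+\varepsilon}\le n\le p^T$. Write $\mathbb P$ and $\mathbb P_n$ for the population and empirical laws. "With high probability" means with probability at least $1-1/p$ over the sample. Constants $C$ depend only on $(T,H,D,\varepsilon)$ and may change between occurrences.

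### 3.2 Attention and the Value Path

Attention is specified by a table of scores $\ell(h,j,v)$, indexed by head, position and token:
$$\alpha^h_j(s)=\frac{e^{\ell(h,j,s_j)}}{\sum_{j'}e^{\ell(h,j',s_{j'})}} .$$
Every softmax head with a fixed query has this form. We allow the score $-\infty$ as long as no denominator vanishes. Let $\alpha_j(s)\in[0,1]^H$ collect the weights of position $j$, and let $\bar\alpha_j(s)$ be their average. Attention is *positional* if it does not depend on $s$.

With $\sigma$ the ReLU and $e_{h,v}$ the standard basis of $\mathbb R^{Hp}$, the logits are
$$f(s)=W\sigma\big(AE\,x(s)\big),\qquad x(s)=\frac1H\sum_{h,j}\alpha_j^h(s)\,e_{h,s_j},\qquad A=A_1\cdots A_{D-2}.$$
The *value path* $\theta=(W,A_1,\dots,A_{D-2},E)$ has arbitrary widths. For $D=2$ it is an MLP on pooled one-hot tokens. For $D=4$ it also has a trained embedding and a trained value matrix.

The margin is $m(s)=f_y(s)-\max_{c\ne y}f_c(s)$. We use two test errors:
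$$\mathrm{err}_0=\mathbb P(m\le0)\ \le\ \mathrm{err}=\mathbb P(m\le1).$$

### 3.3 Optimization with Weight Decay

Let $\mathcal L_{\rm CE}$ be the mean training cross-entropy. Fix $\lambda\in(0,1]$, and put $J=\mathcal L_{\rm CE}+\frac\lambda2\|\theta\|^2$. A *trajectory* is a sequence
$$\theta_{t+1}=(1-\eta\lambda)\theta_t-\eta\nabla_\theta\mathcal L_{\rm CE}(\theta_t,\ell_t),$$
where the tables $\ell_t$ are **arbitrary**. In particular, they may be trained jointly, with or without a KL prior. Backpropagation may use any value in $[0,1]$ for each occurrence of $\sigma'(0)$.

Define
$$R^2=\frac{4\log p}{\lambda},\qquad \kappa=\max\Big\{\log p,\ \frac{R^D}{p}\Big\}.$$
Let $\bar R$ be the maximum of $R$ and the initial Frobenius norms of the layers. We require $0<\eta\le 1/(p\bar R^{2D-2})$. The natural scale of weight decay is $\lambda=p^{-2/D}/\mathrm{polylog}\,p$, for which $\kappa$ is polylogarithmic.

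## 4 The Decoupling Theorem

### 4.1 The Structural and Norm Conditions

**Definition 4.1 (Structural Conditions).** Attention satisfies $\mathcal B_\gamma$ if $\bar\alpha_j(s)\ge\gamma$ for all $s$ and all $j\in\mathcal I^*$. It is *$\gamma$-separated* if
$$\|\alpha_j(s)\|_\infty\ge\gamma\quad\text{and}\quad\|\alpha_j(s)-\alpha_{j'}(s')\|_\infty\ge\gamma$$
for all $s,s'$, all $j\in\mathcal I^*$ and all $j'\notin\mathcal I^*$.

The first condition is that of HSA, averaged over heads. The second asks that informative tokens be recognizable from their weights.

**Definition 4.2 (Norm Condition $\mathcal N$).** Let $\Pi(\theta)$ be the product of the Frobenius norms of the $D$ layers. Condition $\mathcal N$ is $p/(4T)\le\Pi(\theta)\le\kappa p$.

### 4.2 Necessary and Sufficient Conditions

**Theorem 4.3 (Decoupling Along Trajectories).** *With high probability, the following hold simultaneously for all widths, all trajectories and all steps*
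$$t\ \ge\ t_0:=\frac{2\log(\bar R/R)+C\log p\,\log\kappa}{\eta\lambda}.$$

*(a) Fitting suffices:*
$$\mathrm{err}\le16\,\mathcal L_{\rm CE}+\kappa^C\,\frac pn .$$

*(b) Both conditions are necessary. If $\mathrm{err}\le1/2$, then $\mathcal N$ holds. Moreover, for each $j\in\mathcal I^*$,*
$$\mathbb P\big(\bar\alpha_j(s)<\kappa^{-C}\big)\le\mathrm{err}+1/p .$$

*Proof sketch.* By time $t_0$, no token or class vector is much longer than $R/\sqrt p$ (§5). Such a network can be approximated on each input by a random predictor with $\kappa^Cp$ bits, whatever its width. This gives (a). The same length bound controls the Lipschitz constant and gives (b). Appendix C.1 contains the proof.

At minimizers, the attention and the norm budget also determine whether the network fits.

**Theorem 4.4 (Decoupling at Minimizers).** *Let all widths be at least $\log^2p$, and let $\theta$ minimize $J(\cdot,\ell)$.*

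*(a) Fix $\gamma>0$. With high probability, for every $\gamma$-separated $\ell$ and every such $\theta$,*
$$\mathrm{err}\le C_\gamma\big(\lambda p^{2/D}+p^{-1}\big)\log p+\kappa^Cp/n .$$

*(b) There is $c=c(T,H,D,\varepsilon)>0$ with the following property. Fix positional attention weights, and let $\lambda=p^{-\beta}$ with $0<\beta\le2/D+c$ and $\beta\ne2/D$. Then $\mathrm{err}_0\to0$ in probability **if and only if** the attention is $\gamma$-separated for some $\gamma>0$ and $\beta>2/D$.*

*Proof sketch.* Separated attention supports a circuit with $\Pi=\tilde O(p)$. Comparison with this circuit bounds the training loss, and Theorem 4.3 applies. Without separation, inputs with different labels have identical representations. For $\beta<2/D$, the minimizer is zero. See Appendices C.2 and C.3.

### 4.3 Implications of Decoupling

**Corollary 4.5 (Sharp Threshold and Joint Minimizers).** *Let all widths be at least $\log^2p$.*

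*(a) For $\gamma>1/(k+1)$, condition $\mathcal B_\gamma$ implies the bound of Theorem 4.4(a). If $T>k$, some attention satisfying $\mathcal B_{1/(k+1)}$ has $\mathrm{err}_0\ge\frac12(1-\frac1p)$ for every $\theta$.*

*(b) Let $(\theta,\ell)$ minimize $J+\Omega(\ell)$ jointly, where $\Omega\ge0$. For any $\gamma$-separated $\ell^\circ$, the bound of Theorem 4.4(a) holds with the additional term $16\,\Omega(\ell^\circ)$.*

Part (a) gives the threshold $H/(k+1)$ on total head mass for the vanishing-error version, on this task, of HSA's Distributed Bayesian Condition conjecture. Part (b) shows that a joint minimizer needs no oracle prior. Weight decay on a fixed vector of positional scores, for example, costs $\Omega(\ell^\circ)=O(\lambda)$.

The next theorem covers the max-margin regime, where the weight decay tends to zero.

**Theorem 4.6 (Generalization from the Norm Alone).** *Let $D\ge3$ and $\nu\ge1$. With high probability, every $(\theta,\ell)$ with $\Pi(\theta)\le\nu p$ satisfies*
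$$\mathrm{err}\le2\,\mathbb P_n(m\le2)+C\nu\log p\,\sqrt{p^{D/(D-1)}/n}.$$
*In particular, suppose $\mathcal B_\gamma$ holds for a fixed $\gamma>1/(k+1)$ and all widths are at least $\log^2p$. Then every minimum-norm $\theta$ with unit training margins has*
$$\mathrm{err}_0\le C_\gamma(\log p)^{1+D/2}\sqrt{p^{D/(D-1)}/n}.$$

For an MLP on fixed features, no comparable norm-only statement is true.

**Proposition 4.7 (Failure of the Norm Criterion).** *Let $D=T=k=2$ and $H=1$, with oracle attention $(\frac12,\frac12)$. Let $n\le p^{2-\varepsilon}$ and $\lambda=1/(p\log^2p)$, and let $\theta$ be a minimizer as in Theorem 4.4. With high probability, some wider network $\theta'$ has the same training logits as $\theta$, and*
$$\|\theta'\|=(1+o(1))\|\theta\|,\qquad \mathrm{err}_0(\theta)=o(1),\qquad\mathrm{err}_0(\theta')=1-o(1).$$

Both results are proved in Appendix D. The proposition is an obstruction of the kind studied by Nagarajan and Kolter (2019). It shows that Theorem 4.3 must use more about training than the total norm.

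## 5 Dynamics and Norm Equalization

Subtracting the mean row from $W$ changes no margin and increases no layer norm. It also maps trajectories to trajectories, because the loss gradient in logit space has coordinate sum zero. Whenever rows of $W$ or individual logits appear below, $W$ is centered in this way.

Introduce $2p$ *nodes*, one for each class and one for each token. For a class $c$, let $\theta_c$ be row $c$ of $W$. For a token $v$, let $\theta_v$ be its $H$ columns of $E$. Put $\rho_v=\|\theta_v\|$ and $M=\max_v\rho_v$.

Each example fills $T+1$ slots with nodes: its $T$ tokens and its label. Let $Y_i(v,u)$ count the ordered pairs of distinct slots of example $i$ that hold $v$ and $u$. Set
$$P=\frac{p}{2T^2n}\sum_{i=1}^nY_i .$$

**Lemma 5.1 (Local Growth).** *For $t\ge t_1:=\lceil2\log(2\bar R/R)/(\eta\lambda)\rceil$, every layer has Frobenius norm at most $R$, and entrywise*
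$$\rho(t+1)^2\le(1-\eta\lambda)\rho(t)^2+\eta\lambda\Big(T^2\kappa\,M(t)\,P\rho(t)+\frac{R^2}p\Big).\tag{1}$$

The matrix $P$ depends only on the sample. Neither the attention nor the network's predictions appear in it. By (1), a vector can stay nearly as long as the longest only if its neighbors are also long on average. A random sample expands, so this requirement spreads to so many nodes that it exceeds the total norm budget.

**Theorem 5.2 (Equalization).** *With high probability, every trajectory satisfies $M(t)\le\kappa^CR/\sqrt p$ for all $t\ge t_0$.*

Appendix A proves both statements. The two terms of $t_0$ correspond to two phases: weight decay first erases the initial scale, and then removes any concentration of norm on a few tokens or classes.

## 6 Discussion

In the range of weight decay studied here, a network can fit without generalizing only for a bounded time. Attention decides whether an affordable circuit exists. Equalization ensures that any network still fitting after the delay has learned the rule on almost all inputs.

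**Limitations and Future Work.** We prove vanishing test error on modular addition, whereas HSA's conditional statement concerns exactly zero error on general sparse tasks. We do not prove that gradient descent attains or keeps a small training loss. That loss is a term in Theorem 4.3 and is bounded only at minimizers. The exponent $C$ grows exponentially in $1/\varepsilon$, so the bounds say nothing at $p=113$.

In our model, positions enter only through the scores, and the scores share no trained parameters with the value path. AdamW, biases and tied embeddings are not covered. Near-linear sample complexity in the max-margin regime also remains open.

## Appendix A: Proof of Equalization

### A.1 Expansion of the Sample

**Lemma A.1.** *Let $L=\lceil2/\varepsilon\rceil$. With probability at least $1-p^{-2}$:*

1. *each slot takes each value at most $2n/p$ times;*
2. *at most a fraction $T^2/p$ of the training inputs contain a repeated token;*
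3. *$P$ is symmetric with row sums at most $1$, and $\|P^Le_v\|_2\le2/\sqrt p$ for every node $v$.*

*Proof.* Since $k\ge2$, any two slots of an example are independent and uniform. The expected counts in items 1 and 2 are at most half the stated bounds. Chernoff's inequality and $n/p\ge p^\varepsilon$ give both items. Item 1 bounds the row sums of $P$. Pairwise independence shows that each entry of $\mathbb EP$ is at most $1/(2p)$.

We use matrix Bernstein (Tropp, 2012). For independent centered symmetric $N\times N$ matrices $X_i$ of norm at most $B$, with $V=\|\sum\mathbb EX_i^2\|$,
$$\Pr\Big(\Big\|\sum X_i\Big\|\ge u\Big)\le2N\exp\Big(-\frac{u^2}{2V+2Bu/3}\Big).$$
Each $Y_i$ has norm at most $T(T+1)$ and is supported on the nodes of example $i$. Each node occurs there with probability at most $T/p$, so $\mathbb EY_i^2\preceq(C/p)I$. Hence, with probability at least $1-p^{-3}$,
$$\|P-\mathbb EP\|\le C\sqrt{p\log p/n}\le p^{-\varepsilon/3}.$$
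For $\mu\ge0$ with $\|\mu\|_1\le1$, this gives $\|P\mu\|_2\le(2p)^{-1/2}+p^{-\varepsilon/3}\|\mu\|_2$. Iterating $L$ times proves item 3. ∎

We work on this event from now on.

### A.2 Proof of Lemma 5.1

Let $G=-\nabla_\theta\mathcal L_{\rm CE}$. For one example, write $q=\mathrm{softmax}(f)$, and let $S$ be the diagonal matrix of ReLU derivatives. Then $f=WSAEx$.

**Layers.** We have $f_y\le\log\sum_ce^{f_c}$, so $f_y-\langle q,f\rangle$ is at most the entropy of $q$. Thus each layer $X$ satisfies
$$\langle X,G_X\rangle=\frac1n\sum_i\langle e_{y_i}-q_i,f(s_i)\rangle\le\log p .$$
While all layers have norm at most $\bar R$, we also have $\|G_X\|_F\le\sqrt2\bar R^{D-1}$, and so $\eta^2\|G_X\|_F^2\le2\eta/p$. Therefore
$$\|X_{t+1}\|_F^2\le(1-\eta\lambda)\|X_t\|_F^2+3\eta\log p .$$
By induction, the bound $\bar R$ persists and $\|X_t\|_F^2\le(1-\eta\lambda)^t\bar R^2+\frac34R^2$. This is at most $R^2$ for $t\ge t_1$. This step does not use centering. Put $a=R^{D-2}$, which now bounds $\|A\|_{\rm op}$.

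**Classes.** Centered logits satisfy $\sum_ce^{f_c}\ge p$, and hence $f_c\ge\log(pq_c)$. It follows that
$$-q_cf_c\le1/p,\qquad\langle q,f\rangle\ge0.\tag{2}$$
Also $|f_c(s)|\le a\rho_c\sum_j\rho_{s_j}$. Thus
$$\langle\theta_c,G_c\rangle=\frac1n\sum_i\big(\mathbf 1[y_i=c]-q_{ic}\big)f_c(s_i)\le\frac{2T^2aM}{p}(P\rho)_c+\frac1p.\tag{3}$$

**Tokens.** Let $x^{(u)}$ be the part of $x$ supported on token $u$, and put $f^{(u)}=WSAEx^{(u)}$. Then $f=\sum_uf^{(u)}$ and $|f^{(u)}_c|\le a\rho_c\rho_u$. An example containing $v$ contributes to $n\langle\theta_v,G_v\rangle$ the amount
$$\langle e_y-q,f^{(v)}\rangle=f_y^{(v)}-\langle q,f\rangle+\sum_{u\ne v}\langle q,f^{(u)}\rangle\le aM\Big(\rho_y+\sum_{u\in s,\,u\ne v}\rho_u\Big),$$
by (2). Other examples contribute zero. So the upper bound in (3) also holds for tokens.

Expanding the squared update gives, for every node,
$$\rho_v(t+1)^2\le(1-\eta\lambda)\rho_v(t)^2+\frac{4\eta T^2aM}p(P\rho)_v+\frac{4\eta}p .$$
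Since $4/\lambda\le R^2$, this implies (1). ∎

### A.3 Proof of Theorem 5.2

Put
$$g=T^2\kappa,\qquad b=R/\sqrt p,\qquad\delta=(4g)^{-2^L},\qquad\tau=\lceil\log(1/\delta)/(\eta\lambda)\rceil .$$
Suppose $t\ge t_1$ and $M(t')\le\bar M$ for all $t'\ge t$, where $\bar M\ge b/\delta$. We claim that $M(t')\le\bar M/2$ for all $t'\ge t+L\tau$.

Fix a node $v$. For $0\le l\le L$, let $\mu_l=P^le_v$ and
$$z_l=\sup_{t'\ge t+(L-l)\tau}\frac{\langle\mu_l,\rho(t')\rangle}{\bar M}.$$
Lemma A.1 and $\|\rho\|_2\le\sqrt2R$ give $z_L\le2\sqrt2\,b/\bar M\le2g\delta$.

Let $l<L$. Since $\|\mu_l\|_1\le1$, we have $\langle\mu_l,\rho\rangle^2\le\langle\mu_l,\rho^2\rangle$. Pair (1) with $\mu_l$, use the symmetry of $P$, and unroll the last $\tau$ steps. This yields
$$z_l^2\le\delta+gz_{l+1}+b^2/\bar M^2\le2\delta+gz_{l+1}.$$
By induction, $z_{L-i}\le2g\,\delta^{2^{-i}}$. In particular $z_0\le1/2$, which proves the claim.

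Start at $t_1$ with $\bar M=R=b\sqrt p$. At most $\lceil\log_2p\rceil$ halvings give $M\le b/\delta\le\kappa^Cb$. The time used is $t_1+L\tau\lceil\log_2p\rceil\le t_0$. ∎

## Appendix B: Width-Independent Compression

**Lemma B.1 (Sparsification).** *Let $1\le N,V,r\le p^C$. There is a family $\mathcal G$ of maps $\mathbb R^N\to\mathbb R^p$, with $\log|\mathcal G|\le CVr^2\log^2p$, that has the following property. Let $F(x)=W\sigma(Ux)$ have any width. Suppose that $\|W\|_F^2+\|U\|_F^2\le V$, and that all rows of $W$ and columns of $U$ have norm at most $r$. Then some random $g\in\mathcal G$ satisfies*
$$\Pr\big(\|g(x)-F(x)\|_\infty>1/6\big)\le1/n\quad\text{for every }x\text{ with }\|x\|_1\le1 .$$

*Proof.* Put $\tau_l=2^{-l}/(200r)$ for $l\ge0$. Let $(w_i,u_i)$ be the output and input weights of neuron $i$. Let $\phi_{il}$ be the function computed by this neuron after deleting all weights of modulus below $\tau_l$. With independent $\xi_{il}\sim\mathrm{Bernoulli}(4^{-l})$, set
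$$\tilde F=\sum_i\phi_{i0}+\sum_i\sum_{l\ge1}4^l\xi_{il}(\phi_{il}-\phi_{i,l-1}).$$
Only finitely many differences are nonzero, and $\mathbb E\tilde F=F$.

**Variance.** Say a weight has *level* $l$ if its modulus lies in $[\tau_l,2\tau_l)$. Fix $x$ and a class $c$. Let $\pi_{il}$ be the sum of $|x_v|$ over those $v$ for which $u_{iv}$ has level $l$. Then
$$|(\phi_{il}-\phi_{i,l-1})(x)_c|\le2\tau_l\Big(\mathbf 1[w_{ic}\text{ has level }l]\,\langle|u_i|,|x|\rangle+|w_{ic}|\pi_{il}\Big).$$
We have $\sum_l\pi_{il}^2\le1$ and $\sum_i\langle|u_i|,|x|\rangle^2\le r^2$. Therefore
$$\operatorname{Var}\tilde F(x)_c\le8\tau_0^2\sum_i\big(\langle|u_i|,|x|\rangle^2+w_{ic}^2\big)\le\frac1{2500}.$$
By Chebyshev's inequality, the error in this coordinate exceeds $1/12$ with probability less than $1/16$.

**Size.** Realize each sampled difference as two neurons, with both input and output weights multiplied by $2^l$. Every nonzero weight then has modulus at least $\tau_0$. Summing over the original weights $z$, the expected total $\ell_1$ norm of the new weights is at most
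$$2\sum_z|z|\sum_{l:\,\tau_l\le|z|}2^{-l}\le4V/\tau_0 .$$
If this norm exceeds $B=64V/\tau_0$, replace $\tilde F$ by zero. That happens with probability at most $1/16$. Otherwise there are at most $B/\tau_0=O(Vr^2)$ nonzero weights. Round them toward zero to multiples of $1/(12B)$, which changes each logit by at most $1/12$. After empty neurons are discarded, listing the positions and values of the weights takes $O(Vr^2\log p)$ bits.

Each coordinate is now accurate to $1/6$ with probability at least $7/8$. Let $g$ be the coordinatewise median of $O(\log(np))=O(\log p)$ independent copies. Hoeffding's inequality and a union bound over classes finish the proof. ∎

Any such $F$ also satisfies
$$\|F(x)-F(x')\|_\infty\le r^2\|x-x'\|_1.\tag{4}$$

**Lemma B.2 (Covering Attention).** *For $\delta\ge p^{-C}$, there is a set of $e^{O(p\log p)}$ score tables such that every $\ell$ has a representative $\ell'$ in the set with $\sup_s\|x_\ell(s)-x_{\ell'}(s)\|_1\le\delta$.*

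*Proof.* Sort the $HTp$ scores and shorten every consecutive gap larger than $\Gamma$ to $\Gamma$. On any input, the distance from a score to its head's largest score is either unchanged or at least $\Gamma$ both before and after. So the weights change by $O(e^{-\Gamma})$. Translate the scores into $[0,HTp\Gamma]$ and round them to multiples of $e^{-\Gamma}$. Taking $\Gamma=O(\log p)$ gives the claim. ∎

**Lemma B.3 (Margin Transfer).** *Fix a finite family $\mathcal G$ of predictors. With probability at least $1-p^{-2}$, the following holds for every predictor $f$ and every set $\mathcal X$ of inputs. If some random $g\in\mathcal G$ satisfies $\Pr(\|g(s)-f(s)\|_\infty>1/4)\le1/n$ for each $s\notin\mathcal X$, then*
$$\mathrm{err}(f)\le2\,\mathbb P_n(m_f\le2)+\mathbb P(\mathcal X)+2\,\mathbb P_n(\mathcal X)+\frac{8\log(p^2|\mathcal G|)+3}n .$$

*Proof.* Chernoff's inequality and a union bound give, for all $g\in\mathcal G$,
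$$\mathbb P(m_g\le\tfrac32)\le2\,\mathbb P_n(m_g\le\tfrac32)+8\log(p^2|\mathcal G|)/n .$$
When the logits of $f$ and $g$ differ by at most $1/4$, their margins differ by at most $1/2$. Average the inequality over the random $g$. ∎

## Appendix C: Proof of the Decoupling Theorems

### C.1 Proof of Theorem 4.3

Put $U=AE$. By Theorem 5.2, the largest row norm of $W$ times the largest column norm of $U$ is at most $R^{D-2}M^2\le\Lambda:=\kappa^C$. Rescale $W$ and $U$ inversely, so that both norms are at most $r=\sqrt\Lambda$.

**Sufficiency.** We may assume $\Lambda\le n$, since otherwise (a) is trivial. Apply Lemma B.1 with $V=(H+1)p\Lambda$, and compose its maps with the tables of Lemma B.2 at accuracy $1/(12\Lambda)$. By (4), Lemma B.3 applies with $\mathcal X=\emptyset$. It gives
$$\mathrm{err}\le2\,\mathbb P_n(m\le2)+C\Lambda^2p\log^2p/n .$$
An example with $m\le2$ has loss at least $\log(1+e^{-2})>1/8$. This proves (a).

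**Necessity of the norm condition.** Lemma 5.1 gives $\Pi\le R^D\le\kappa p$. If $m(s)>1$, the centered logit $f_y(s)$ exceeds $1/2$. By Cauchy–Schwarz,
$$1-\mathrm{err}\le2\,\mathbb E|f_y|\le2\|A\|_{\rm op}\sum_j\mathbb E[\rho_y\rho_{s_j}]\le2T\,\Pi/p .$$
Thus $\mathrm{err}\le1/2$ implies $\mathcal N$.

**Necessity of attention mass.** We begin with HSA's pair argument. Let $s,s'$ differ only at $j\in\mathcal I^*$. Within each head, the other weights change by a common factor. Hence
$$\|x(s)-x(s')\|_1\le2\big(\bar\alpha_j(s)+\bar\alpha_j(s')\big).$$
The two labels differ, so if both margins exceed $1$, then $\|f(s)-f(s')\|_\infty>1$. By (4), $\bar\alpha_j(s)+\bar\alpha_j(s')>1/(2\Lambda)$.

Now fix all tokens except $s_j$. At most one of the $p$ resulting inputs has both $m>1$ and $\bar\alpha_j\le1/(4\Lambda)$. Averaging over the fixed tokens proves (b). ∎

### C.2 A Circuit for Separated Attention

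**Lemma C.1.** *Let $\ell$ be $\gamma$-separated, and let all widths be at least $\log^2p$. Some $\theta^\circ$ with $\|\theta^\circ\|^2\le C_\gamma p^{2/D}\log p$ has logits of size $O(\log p)$, and has margin at least $2\log p$ on every input with distinct tokens. If instead $\mathcal B_\gamma$ holds with $\gamma>1/(k+1)$, the same is true with this margin on every input.*

*Proof.* Constants in this proof may depend on $\gamma$. Let $K=100T^2$. For $\omega\in\mathbb Z_p$, give token $v$ the color $\chi(v)=\lfloor K\{\omega v/p\}\rfloor$, where braces denote the fractional part. For $0\le b<K$, let
$$Z_b(s)=\sum_j\alpha_j(s)\,\mathbf 1[\chi(s_j)=b]\in[0,1]^H .$$
This is a linear function of $x(s)$ with bounded coefficients.

**Counting informative tokens.** We choose a bounded $O(1)$-Lipschitz function $\psi$ so that $\psi(Z_b)$ is the number $N_b$ of informative tokens of color $b$.

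- In the separated case, let $\mathcal K$ be the set of all weight vectors taken by informative positions. Put $\psi(z)=(1-\mathrm{dist}_\infty(z,\mathcal K)/\gamma)_+$. This works whenever the $T$ colors are distinct.
- Under $\mathcal B_\gamma$, the coordinate average of $Z_b$ lies in $[N_b\gamma,\,N_b\gamma+1-k\gamma]$. Consecutive intervals are separated by $(k+1)\gamma-1>0$. Linear interpolation gives a $\psi$ that always works.

Whenever the counts are correct, the function
$$\Phi(Z)=\exp\Big(\frac{2\pi\mathrm i}K\sum_bb\,\psi(Z_b)\Big)$$
is within $2\pi k/K$ of $e^{2\pi\mathrm i\omega y/p}$.

**Approximation.** One-hidden-layer ReLU networks are uniformly dense in the continuous functions on a compact set (Leshno et al., 1993). The possible functions $\Phi$ form a bounded, uniformly Lipschitz family on the fixed cube $[0,1]^{KH}$. By Arzelà–Ascoli, a finite list of networks, independent of $p$ and $\ell$, approximates each of them within $1/100$. Take such an approximation $\hat\Phi$, with complex output weights, and put
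$$F_\omega(s)_c=\operatorname{Re}\big(e^{-2\pi\mathrm i\omega c/p}\,\hat\Phi(Z(s))\big).$$
The coordinates of $x(s)$ sum to one, so biases can be absorbed into the input weights. Thus $F_\omega$ is a bias-free network with $O(1)$ neurons and $O(1)$-bounded weights, and $|F_\omega|\le2$.

**Averaging frequencies.** For uniform $\omega$, two distinct tokens share a color with probability at most $2/K+1/p$. On the inputs covered by the lemma, orthogonality of characters therefore gives
$$\big|\mathbb E_\omega F_\omega(s)_c-\mathbf 1[c=y]\big|\le\frac1{100}+\frac{2\pi k}K+T^2\Big(\frac2K+\frac1p\Big)\le\frac18 .$$
By Hoeffding's inequality and a union bound over $(s,c)$, some average over $O(\log p)$ frequencies has error at most $1/4$ on all these inputs. Multiply this average by $4\log p$. The result has the required margin and logits, width $O(\log p)$, and bounded weights.

Take each $A_i$ to be the identity on these $O(\log p)$ coordinates, and pad with zeros. Then $\Pi=O(p\log^{D/2}p)$. Rescaling the layers to have equal norms gives $\|\theta^\circ\|^2=D\,\Pi^{2/D}$. ∎

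### C.3 Proofs of Theorem 4.4 and Corollary 4.5

At a minimizer, zero belongs to the Clarke subdifferential of $J$. By the chain rule (Clarke, 1983, §2.3), each element of this subdifferential is a backpropagated gradient for some choice of the values $\sigma'(0)\in[0,1]$. So a minimizer is a constant trajectory, and Theorem 4.3 applies to it.

**Theorem 4.4(a).** The circuit $\theta^\circ$ has loss at most $1/p$ on inputs with distinct tokens, and $O(\log p)$ on the others. By Lemma A.1,
$$\mathcal L_{\rm CE}(\theta,\ell)\le J(\theta^\circ,\ell)\le C_\gamma(\lambda p^{2/D}+p^{-1})\log p .$$
Now apply Theorem 4.3(a).

**Theorem 4.4(b), sufficiency.** Take $c=\varepsilon/(CD)$, with $C$ the exponent in (a). For $2/D<\beta\le2/D+c$, we have $\kappa^Cp/n=\tilde O(p^{-\varepsilon/2})$. The other term of (a) also tends to zero.

**Theorem 4.4(b), necessity.** Suppose the attention is not separated. Then some $j\in\mathcal I^*$ has $\alpha_j=0$, or has $\alpha_j=\alpha_{j'}$ for a distractor $j'$. In the first case $f$ ignores $s_j$, so $\mathrm{err}_0\ge1-1/p$. In the second case, swapping $s_j$ and $s_{j'}$ preserves $f$ and the input law. It changes the label unless the two tokens agree, so $\mathrm{err}_0\ge\frac12(1-\frac1p)$.

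Suppose instead that $\beta<2/D$. Then $R^{D-2}/(\lambda p)\le R^D/p\to0$. Each example has loss at least $\log p-f_y$. By Lemma 5.1, item 1 of Lemma A.1 and Cauchy–Schwarz,
$$\mathcal L_{\rm CE}\ge\log p-\frac{2TR^{D-2}}p\|W\|_F\|E\|_F\ge\log p-\frac\lambda4\|\theta\|^2 .$$
Since $J(0,\ell)=\log p$, the minimizer is zero, and $\mathrm{err}_0=1$.

**Corollary 4.5.** Under $\mathcal B_\gamma$, every distractor has average weight at most $1-k\gamma$. For $\gamma>1/(k+1)$, the attention is therefore $((k+1)\gamma-1)$-separated. Conversely, uniform attention on $\mathcal I^*$ and one distractor satisfies $\mathcal B_{1/(k+1)}$, and the swapping argument applies. This proves (a).

In (b), $\theta$ minimizes $J(\cdot,\ell)$, so Theorem 4.3 applies. Joint minimality gives $\mathcal L_{\rm CE}\le J(\theta^\circ,\ell^\circ)+\Omega(\ell^\circ)$, where $\theta^\circ$ is the circuit for $\ell^\circ$. ∎

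## Appendix D: The Reach of the Norm Alone

### D.1 Proof of Theorem 4.6

Following Gu et al. (2026), we split $U=AE$ into a low-rank part and a small remainder. Put
$$d=\lceil p^{1/(D-1)}\rceil,\qquad\varphi=\nu\log p\,\sqrt{pd/n}.$$
We may assume $\varphi\le1$.

Rescale so that $\|W\|_F\le\nu p$ and every other layer has norm at most $1$. Hölder's inequality for Schatten quasi-norms shows that the singular values of $U$ satisfy $\sum_i\varsigma_i^{2/(D-1)}\le1$. Hence $\sum_i\varsigma_i\le1$ and $\sum_{i>d}\varsigma_i^2\le d^{2-D}\le d/p$. We can therefore write
$$U=BZ+U',\qquad\|B\|_F,\|Z\|_F\le1,\qquad\|U'\|_F^2\le d/p,$$
where $Z$ has $d$ rows.

Call a token *heavy* if its columns of $Z$ have total squared norm above $1/(\varphi p)$. There are at most $\varphi p$ heavy tokens. The set $\mathcal X$ of inputs containing one has $\mathbb P(\mathcal X)\le T\varphi$ and, by Lemma A.1, $\mathbb P_n(\mathcal X)\le2T\varphi$. Set the heavy tokens' columns of $Z$ to zero. Every column of $Z$ now has $\ell_1$ norm at most $\zeta=\sqrt{d/(\varphi p)}$.

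Outside $\mathcal X$ we have $f=W\sigma(\tilde U\tilde x)$, where
$$\tilde x=\Big(\frac{Zx}{2\zeta},\frac x2\Big),\qquad\tilde U=(2\zeta B,\ 2U'),\qquad\|\tilde x\|_1\le1,\qquad\|\tilde U\|_F^2\le8\zeta^2 .$$
After balancing $W$ and $\tilde U$, Lemma B.1 applies with $r^2=\sqrt8\,\zeta\nu p$ and $V=2r^2$. Thus $Vr^2=16\nu^2pd/\varphi$.

Round the $dHp$ entries of $Z/\zeta$ toward zero at inverse polynomial precision, and apply Lemma B.2. This leaves $e^{O(dp\log p)}$ possible maps $s\mapsto\tilde x(s)$. By (4), it changes the logits by at most $1/12$. Lemma B.3 now gives
$$\mathrm{err}\le2\,\mathbb P_n(m\le2)+5T\varphi+\frac{C\nu^2pd\log^2p}{\varphi n}\le2\,\mathbb P_n(m\le2)+C\varphi .$$

For the last assertion, Lemma C.1 and the AM–GM inequality bound the minimum-norm solution by $\Pi\le C_\gamma p\log^{D/2}p$. Apply the first assertion to $3f$. ∎

### D.2 Proof of Proposition 4.7

Here $\kappa=4\log^3p$. Theorem 4.4 gives $\mathrm{err}(\theta)=o(1)$, so $\mathcal N$ holds and $\|\theta\|^2\ge2\Pi\ge p/4$. By Appendix C.1, the centered logits are bounded by $\Lambda=\mathrm{polylog}\,p$.

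Write $a\sim b$ if $(a,b)$ or $(b,a)$ is a training input. All degrees in this graph are at most $\Delta=4n/p$. Draw independent uniform signs $v(b)$, and let $S_a=\sum_{b\sim a}v(b)$. Second and fourth moments give $\mathbb E|S_a|\ge\sqrt{\deg(a)/3}$. With $c_0=(3\Delta)^{-1/2}$, we can therefore draw signs $u(a)$ such that
$$\mathbb E[u(a)\mid v]=\frac{c_0\deg(a)}{\mathbb E|S_a|}\operatorname{sign}(S_a).$$
For isolated $a$, take this conditional mean to be zero. By symmetry among the neighbors of each vertex,
$$\mathbb E\big[u(a)v(b)+u(b)v(a)\big]=2c_0\,\mathbf 1[a\sim b].$$

Give token $a$ the color $(u(a),v(a))$. The expression in brackets is a function of the input's color histogram, which takes only ten values. So one fixed ReLU network computes it exactly from that histogram. As a bias-free function of $x(s)$, this network has cost $\sum_i|w_i|\,\|u_i\|=O(\sqrt p)$, where $(w_i,u_i)$ are the weights of neuron $i$.

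Average over the finitely many sign choices and divide by $2c_0$. This represents $\mathbf 1[a\sim b]$ at cost $O(\sqrt{p\Delta})=O(\sqrt n)$. The constant function $1$ costs $\sqrt p$.

Form $\theta'$ by appending neurons that add $3\Lambda(1-\mathbf 1[a\sim b])$ to the logit of class $0$. After each new neuron is balanced, the squared norm grows by $O(\Lambda\sqrt n)=o(p)$. The training logits are unchanged, and every pair with $a\not\sim b$ is assigned to class $0$. Hence
$$\mathrm{err}_0(\theta')\ge1-\frac1p-\frac{2n}{p^2}=1-o(1).\qquad∎$$
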